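# A PARALLEL KAHAN THEOREM FOR SOR-LIKE MULTISPLITTING METHODS WITH PREWEIGHTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Kahan, SOR accelerates the Jacobi method by a square root for every Stieltjes matrix. We extend this theorem to SOR-like multisplitting methods with preweighting of White's type, in which some couplings between processors are evaluated at old iterates. For a symmetric $H$-matrix with positive diagonal, with any numbering and any partition, an explicit change of Young's parameter at the interface unknowns gives a convergence factor $\rho$ with
$$\frac1{1-\rho^2}\le\frac1{1-\rho_B^2}+\frac1{2\sqrt{1-\alpha^2}}.$$
Here $\alpha$ is the spectral radius of the absolute Jacobi matrix, and $\rho_B$ is the convergence factor when the sweeps are replaced by exact solves. We also prove a non-asymptotic energy estimate that allows bounded communication delays and a controlled nonsymmetric part. For symmetric consistently ordered matrices of this class and no delays, the estimate is optimal up to an absolute constant among all pointwise relaxation parameters in $(0,2]$. For the convection–diffusion test problems of Han and Yun, discretized by central differences with mesh size $h$ and divided into $\ell$ strips, it gives $O(\ell/h)$ sweeps per digit.

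*2020 Mathematics Subject Classification.* 65F10, 65F08, 65Y05.

*Key words and phrases.* multisplitting method, preweighting, SOR, $H$-matrix, communication delay, parallel performance.

## 1. Introduction

This paper concerns the speed of parallel overrelaxation for a linear system
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is a large sparse $H$-matrix.

Absolute values and the sign $\le$ are understood entrywise. We write $\rho(B)$ for the spectral radius, and $B\preceq B'$ if $B'-B$ is positive semidefinite. For a symmetric $B\succeq0$ we put $\|x\|_B=(x^*Bx)^{1/2}$. An *$M$-matrix* has nonpositive off-diagonal entries and a nonnegative inverse, and a symmetric $M$-matrix is a *Stieltjes matrix*. We call $A$ an *$H$-matrix* if the matrix with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{im}|$ is an $M$-matrix.

A *multisplitting* [10] consists of splittings $A=M_k-N_k$, $1\le k\le\ell$, and nonnegative diagonal weights $E_k$ with sum $I$. The associated method *with preweighting* [13] is
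$$x_{j+1}=x_j+G_0(b-Ax_j),\qquad G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k.\tag{2}$$
Its iteration matrix is $H_0=I-G_0A$.

The main reason to overrelax is the following extension of Young's theory [16].

**Lemma 1.1** (Kahan [9]; see [12, Section 4.4]). *Let $A$ be a Stieltjes matrix whose Jacobi matrix has spectral radius $\alpha$, and let $\omega_b=2/(1+\sqrt{1-\alpha^2})$. For every numbering of the unknowns, the SOR matrix with parameter $\omega_b$ has spectral radius between $\omega_b-1$ and $\sqrt{\omega_b-1}$.*

Thus SOR needs about $(1-\alpha)^{-1/2}$ sweeps where the Jacobi method needs $(1-\alpha)^{-1}$. In parallel, this gain can be kept by rearranging the sweep so that it is still a sequential SOR sweep in some numbering [13, 14]; see [11] for another rearrangement on structured grids.

A usual multisplitting is different, because it takes data from other processors at the old iterate. The $H$-matrix convergence theorems then require $\omega<2/(1+\alpha)$ [4, 7], which excludes the gain; see also [5]. For positive definite matrices, the parameters of such hybrid sweeps have been studied with a view to convergence and multigrid smoothing [2, 15].

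Han and Yun [7] tested the SOR-like method with preweighting on convection–diffusion problems. Their iteration counts grow nearly in proportion to $n$, and their iteration fails at $\omega=1.4$. They left the optimal parameter undetermined and advised against using the method on its own. We know of no general rate of better order than Jacobi's for methods with such lagged couplings.

We determine what overrelaxation can achieve here if the parameter may vary from point to point. Let $A$ be a symmetric $H$-matrix with positive diagonal. Let $\mu$ be the least eigenvalue of $A$ preconditioned by its diagonal, and $\theta$ the least eigenvalue of $A$ preconditioned by exact solves in place of the sweeps. Suppose that the lagged data are up to $p$ further sweeps old. We prove that explicit parameters halve the energy norm of the error in
$$O\Big(\frac{p+1}{\theta}+\frac1{\sqrt\mu}\Big)$$
sweeps, with an absolute constant. The cost of the partition and the cost of sequential SOR therefore add. If $A$ is consistently ordered, and $p=0$ or $\theta\le1/2$, no parameters in $(0,2]$ give an energy estimate of better order. The upper bound extends to a class of nonsymmetric matrices, with a factor depending on a Péclet number.

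Several ingredients are borrowed. Adding off-processor row sums to the diagonal is the device of the $\ell_1$ smoothers in [2]. The proof of Theorem 2.3 extends Kahan's Rayleigh quotient argument. The proof of Theorem 2.4 is guided by Garabedian's analogy between SOR and a damped wave equation [6]. It uses a perturbed energy as in [8], and treats delays as in the analysis of partially asynchronous gradient methods [3].

Section 2 contains the convergence theorems and the lower bounds. Section 3 treats implementation, overlap and preconditioning. Section 4 applies the results to model problems, and Section 5 gives concluding remarks.

## 2. Convergence of SOR-like multisplitting methods with preweighting

Let $D=\operatorname{diag}(A)$ and write
$$A_s=\tfrac12(A+A^T)=D-F,\qquad Z=\tfrac12(A-A^T).$$
Throughout the paper we assume that **$A_s$ is an $H$-matrix with positive diagonal**, and that
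$$|Z|\le\eta|F|\quad\text{for some }\eta\in[0,1].\tag{3}$$
For symmetric $A$ we take $\eta=0$. Every $M$-matrix with positive definite symmetric part satisfies these assumptions.

The matrix $A_s$ is positive definite, and we abbreviate $\|\cdot\|_{A_s}$ to $\|\cdot\|_A$. Put
$$\alpha=\rho(D^{-1}|F|)<1,\qquad \sigma=\sqrt{1-\alpha^2},\qquad \mu=\lambda_{\min}(D^{-1}A_s).$$
Then $1-\alpha\le\mu\le1$, and $\mu=1-\alpha$ for a Stieltjes matrix. Fix any vector $u>0$ with
$$|F|u\le Du.\tag{4}$$
If $A_s$ is diagonally dominant, the vector $\mathbf 1$ of ones will do.

A pair $\{i,m\}$ with $f_{im}\ne0$ is an *edge*. Divide the edges in any way into *swept* and *lagged* edges, and write
$$A=D-L-U-C.\tag{5}$$
Here $L$ and $U$ are the strictly lower and upper triangular parts belonging to the swept edges, and $C$ belongs to the lagged edges. Given relaxation parameters $\omega_i>0$, put
$$\Delta=\operatorname{diag}(a_{ii}/\omega_i),\qquad M=\Delta-L.$$

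Processor $k$ works on an index set $\Omega_k$ that contains the support of $E_k$ and is closed under the sweep:
$$m\in\Omega_k,\quad l_{im}\ne0\quad\Longrightarrow\quad i\in\Omega_k.\tag{6}$$
We take $M_k=\Delta-L_k$, where $L_k$ is strictly lower triangular and agrees with $L$ in the columns indexed by $\Omega_k$.

Two cases are standard.

- In a nonoverlapping multisplitting the $\Omega_k$ form a partition, and the edges between different sets are lagged.
- In White's form [13], used in [7], there are blocks $I_1,\dots,I_{\ell+1}$ and $\Omega_k=I_k\cup I_{\ell+1}$. The edges between two different blocks among $I_1,\dots,I_\ell$ are lagged.

**Lemma 2.1.** *We have $G_0=M^{-1}$.*

*Proof.* By (6), $M$ maps the space of vectors supported in $\Omega_k$ onto itself, and $M_k=M$ on this space. Hence $M_k^{-1}E_k=M^{-1}E_k$. Sum over $k$. □

Let $C_s=(C+C^T)/2$, and let $\hat A=A_s+C_s$ be the matrix $A_s$ with the lagged edges deleted. Define
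$$\theta=\min_{x\ne0}\frac{x^TA_sx}{x^T\hat Ax},\qquad W=\operatorname{diag}(w_i),\qquad w_i=\sum_{m:\ \{i,m\}\text{ lagged}}|f_{im}|\frac{u_m}{u_i}.\tag{7}$$
The next lemma shows that $\hat A$ is positive definite. Coordinate vectors then give $0<\theta\le1$.

For symmetric $A$ we also put $\rho_B=\rho(\hat A^{-1}C)$, the convergence factor of the splitting $A=\hat A-C$. In the nonoverlapping case this splitting is the block Jacobi method with exact solves.

**Lemma 2.2.** *Let $G$ be a real matrix with $|G|\le|F|$.*

(a) *We have $|x^TGy|\le\|x\|_D\|y\|_D$. If $G$ is supported on the lagged edges, then $|x^TGy|\le\|x\|_W\|y\|_W$.*

(b) *We have $A_s\preceq2D$, $A_s\prec2\hat A$, $W-C_s\preceq A_s$ and $W\preceq\theta^{-1}A_s$.*

(c) *If $G$ is skew-symmetric, there is a bilinear form $b_G$ such that*
$$x^TGy=b_G(x,y)-b_G(y,x),\qquad |b_G(x,y)|\le2^{-1/2}\|x\|_A\|y\|_D.$$

*Proof.* By the Cauchy–Schwarz inequality,
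$$\sum|f_{im}||x_i||y_m|\le\Big(\sum|f_{im}|\frac{u_m}{u_i}x_i^2\Big)^{1/2}\Big(\sum|f_{im}|\frac{u_i}{u_m}y_m^2\Big)^{1/2}.$$
Summing over all edges, or over the lagged ones, gives (a).

Put $\xi_i=x_i/u_i$, $\zeta_i=y_i/u_i$ and $s_{im}=\operatorname{sign}f_{im}$. Expanding the squares shows that
$$\|x\|_A^2=\sum_{m<i}|f_{im}|u_iu_m(\xi_i-s_{im}\xi_m)^2+\sum_i(Du-|F|u)_i\,u_i\xi_i^2.\tag{8}$$
All terms are nonnegative, and those of the lagged edges add up to $x^T(W-C_s)x$. Hence $W-C_s\preceq A_s$, that is, $W\preceq\hat A$. The off-diagonal parts of $A_s$ and $2\hat A-A_s$ both have absolute value $|F|$. So both matrices lie between $(1-\alpha)D$ and $(1+\alpha)D$. Since $\hat A\preceq\theta^{-1}A_s$, part (b) follows.

For (c), define
$$b_G(x,y)=\frac12\sum_{m<i}g_{im}s_{im}u_iu_m(\xi_i-s_{im}\xi_m)(\zeta_i+s_{im}\zeta_m).$$
Then $b_G(x,y)-b_G(y,x)=\sum_{m<i}g_{im}(x_iy_m-x_my_i)=x^TGy$. By (4),
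$$\sum_{m<i}|f_{im}|u_iu_m(\zeta_i+s_{im}\zeta_m)^2\le2\|y\|_D^2.$$
The bound follows from (8) and the Cauchy–Schwarz inequality. □

The following theorem is the parallel form of Lemma 1.1. Its parameters equal $\omega_b$ except at the endpoints of lagged edges.

**Theorem 2.3.** *Assume that $A$ is symmetric, and let*
$$\frac2{\omega_i}=1+\sigma+\frac{w_i}{a_{ii}}.\tag{9}$$
*Then $\rho(H_0)<1$ and*
$$\frac1{1-\rho(H_0)^2}\le\frac14+\frac1{2\theta}+\frac1{2\sigma}\le\frac1{1-\rho_B^2}+\frac1{2\sigma}.\tag{10}$$

*Proof.* Let $H_0x=\lambda x$ with $x\in\mathbb C^n$ and $x^*Dx=1$, so that $(1-\lambda)Mx=Ax$. With $K=L^T-L$ we have
$$2M=A+(\sigma D+W+C)+K.$$
Put
$$a=x^*Ax,\qquad s_0=x^*(W+C)x,\qquad s=\sigma+s_0,\qquad \mathrm it=x^*Kx,$$
where $t$ is real. Lemma 2.2 and $C\preceq(\theta^{-1}-1)A$ give
$$0\le s_0\le(2\theta^{-1}-1)a.$$
Since $1-\lambda=2a/(a+s+\mathrm it)$,
$$1-|\lambda|^2=\frac{4as}{(a+s)^2+t^2}>0.$$

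Next, $x^*(2L+C)x=1-a-\mathrm it$, and the modulus of this number is at most $|x|^T|F||x|\le\alpha$. Therefore $a^2+t^2\le2a-\sigma^2$, and in particular $2a\ge\sigma^2$. Using $s^2-\sigma^2=s_0(s+\sigma)$, we obtain
$$
\begin{aligned}
\frac1{1-|\lambda|^2}&\le\frac{2as+2a+s^2-\sigma^2}{4as}
=\frac12+\frac{s_0}{4a}+\frac1{2s}\Big(1+\frac{s_0\sigma}{2a}\Big)\\
&\le\frac12+\frac{s_0}{4a}+\frac1{2\sigma}.
\end{aligned}\tag{11}
$$
The bound on $s_0$ gives the first inequality in (10).

By Lemma 2.2(b), the eigenvalues of $\hat A^{-1}C$ exceed $-1$, and the largest is $1-\theta$. Thus $1-\theta\le\rho_B<1$, and
$$\frac1{1-\rho_B^2}\ge\frac1{\theta(2-\theta)}\ge\frac1{2\theta}+\frac14.\qquad\square$$

If no edge is lagged, then $s_0=0$ and (11) is exactly Kahan's bound $\rho(H_0)^2\le\omega_b-1$. If $1-\rho_B=o(\sigma)$, then (10) gives $1-\rho(H_0)\ge(1-o(1))(1-\rho_B)$. In this regime one sweep per processor converges asymptotically at least as fast as exact solves.

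We next allow older data on the lagged edges. Let $p_{im}(j)\in\{0,\dots,p\}$ be arbitrary delays, and put $x_j=x_0$ for $j<0$.

> ALGORITHM 1: SOR-LIKE MULTISPLITTING WITH PREWEIGHTING AND DELAYS
>
> For $j=0,1,\dots$
>
> 1. Form $(r_j)_i=b_i-((D-L-U)x_j)_i+\sum_m c_{im}(x_{j-p_{im}(j)})_m$.
> 2. For $k=1,\dots,\ell$ in parallel, solve $M_ky_k=E_kr_j$.
> 3. Set $x_{j+1}=x_j+\sum_ky_k$.

For $p=0$ this is (2). The algorithm also covers exchanging the lagged data only once every $p+1$ sweeps.

Let $e_j=x_j-A^{-1}b$ and $d_j=e_{j+1}-e_j$. By Lemma 2.1,
$$Md_j+Ae_j+\sum_{t=1}^pC_{j,t}\,d_{j-t}=0,\tag{12}$$
where $C_{j,t}$ retains those entries $c_{im}$ of $C$ for which $p_{im}(j)\ge t$.

**Theorem 2.4.** *Let $\varepsilon>0$ and $T=(p+1)/\theta+1/\varepsilon$, and assume that $256\eta^2T\le\varepsilon$. Let*
$$\frac2{\omega_i}=1+\varepsilon+(1+\eta)(3p+2)\frac{w_i}{a_{ii}}.\tag{13}$$
*Then, for every initial vector and all delays not exceeding $p$,*
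$$\|e_j\|_A^2\le\Big(4+\frac{\varepsilon}{4\mu T}\Big)\Big(1-\frac1{64T+4\varepsilon/\mu}\Big)^j\|e_0\|_A^2.\tag{14}$$

*Proof.* Put $\beta=1+\eta\le2$, $\kappa=\beta(3p+2)$ and $\gamma=1/(8T)$. The hypotheses give
$$\gamma\le\frac\varepsilon8,\qquad\gamma\le\frac{\theta}{8(p+1)},\qquad\eta^2\le\frac{\gamma\varepsilon}{32},\qquad\eta\le\frac\varepsilon{16}.\tag{15}$$

Write $U-L=K+R$ with $K$ skew-symmetric and $R$ symmetric. On a swept edge with $m<i$ their entries are $-f_{im}$ and $z_{im}$, respectively. Hence $|K|\le|F|$ and $|R|\le\eta|F|$. With the symmetric matrix $S=\varepsilon D+\kappa W+R$ we have $2M-A=S+K+C$.

Lemma 2.2(c) provides a form $b_K$. After scaling, it also provides a form $b_Z$ with
$$|b_Z(x,y)|\le2^{-1/2}\eta\|x\|_A\|y\|_D.$$

Fix $j$, and put $d=d_j$ and $\bar e=(e_j+e_{j+1})/2$. For a sequence $X_j$ write $\delta X=X_{j+1}-X_j$. Every bilinear form $b$ satisfies
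$$\delta[b(e,e)]=b(\bar e,d)+b(d,\bar e).\tag{16}$$
Equation (12) becomes
$$2A_s\bar e+2Z\bar e+(S+K)d+g=0,\qquad g=Cd+2\sum_{t=1}^pC_{j,t}d_{j-t}.\tag{17}$$
Let $J=\sum_{t=1}^p\|d_{j-t}\|_W^2$. By Lemma 2.2(a),
$$|x^Tg|\le\beta\|x\|_W\Big(\|d\|_W+2\sum_{t=1}^p\|d_{j-t}\|_W\Big).$$
The square of the last bracket is at most $(2p+1)(\|d\|_W^2+2J)$.

We first multiply (17) by $d^T$. Here $d^TKd=0$, and (16) gives $d^TZ\bar e=\delta[b_Z(e,e)]-2b_Z(\bar e,d)$. Hence
$$
\begin{aligned}
\delta\big[\|e\|_A^2+2b_Z(e,e)\big]&=4b_Z(\bar e,d)-d^TSd-d^Tg\\
&\le2\sqrt2\,\eta\|\bar e\|_A\|d\|_D-(\varepsilon-\eta)\|d\|_D^2\\
&\qquad-\big(\kappa-\beta(p+1)\big)\|d\|_W^2+\beta J.
\end{aligned}\tag{18}
$$

We next multiply (17) by $\bar e^T$. Now $\bar e^TZ\bar e=0$ and $\bar e^TKd=2b_K(\bar e,d)-\delta[b_K(e,e)]$. Using $\|\bar e\|_W\le\theta^{-1/2}\|\bar e\|_A$, we get
$$
\begin{aligned}
\delta\big[\tfrac12e^TSe-b_K(e,e)\big]&=-2\|\bar e\|_A^2-2b_K(\bar e,d)-\bar e^Tg\\
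&\le-\|\bar e\|_A^2+\|d\|_D^2+\frac{\beta^2(2p+1)}{2\theta}\big(\|d\|_W^2+2J\big).
\end{aligned}\tag{19}
$$

Finally, the quantity $Y_j=\sum_{t=1}^p(p+1-t)\|d_{j-t}\|_W^2$ satisfies
$$Y_0=0,\qquad 0\le Y_j\le pJ,\qquad\delta Y=p\|d\|_W^2-J.\tag{20}$$

Define $V_j=Q(e_j)+2\beta Y_j$, where
$$Q(x)=\|x\|_A^2+2b_Z(x,x)+\gamma\big(\tfrac12x^TSx-b_K(x,x)\big).$$
Add (18), $\gamma$ times (19), and $2\beta\,\delta Y$. By (15),
$$\frac{\gamma\beta^2(2p+1)}{2\theta}\le\frac\beta4,\qquad 2\sqrt2\,\eta\|\bar e\|_A\|d\|_D\le\frac\gamma2\|\bar e\|_A^2+\frac\varepsilon8\|d\|_D^2.$$
In the sum, the coefficient of $\|d\|_W^2$ is at most $-\kappa+\beta(3p+5/4)<0$. The coefficient of $\|d\|_D^2$ is at most $-\varepsilon+\eta+\gamma+\varepsilon/8\le-\varepsilon/2$. Since $\|e_j\|_A^2\le2\|\bar e\|_A^2+\|d\|_D^2$, it follows that
$$\delta V\le-\frac\gamma2\|\bar e\|_A^2-\frac\varepsilon2\|d\|_D^2-\frac\beta2J\le-\frac\gamma4\|e_j\|_A^2-\frac\beta2J.\tag{21}$$

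It remains to compare $Q$ with the energy. By (15),
$$|2b_Z(x,x)-\gamma b_K(x,x)|\le\Big(\sqrt2\eta+\frac\gamma{\sqrt2}\Big)\|x\|_A\|x\|_D\le\frac12\|x\|_A^2+\frac{\gamma\varepsilon}8\|x\|_D^2.$$
Moreover,
$$\tfrac{15}{16}\varepsilon D\preceq S\preceq\tfrac{17}{16}\varepsilon D+\kappa\theta^{-1}A_s,\qquad\frac{\gamma\kappa}{2\theta}\le\frac38.$$
Consequently,
$$\tfrac12\|x\|_A^2\le Q(x)\le(2+\gamma\varepsilon/\mu)\|x\|_A^2.\tag{22}$$
Because $4p\le64T$, (20)–(22) imply $\delta V\le-V_j/(64T+4\varepsilon/\mu)$. Together with $V_0=Q(e_0)$ and (22), this proves (14). □

From now on we write
$$T_0=\frac{p+1}{\theta}+\frac1{\sqrt\mu},\qquad\Pi=1+\frac{\eta^2}{\mu}.$$

**Corollary 2.5.** *Use (13) with $\varepsilon=\sqrt\mu+32\eta+512\eta^2(p+1)/\theta$. There is an absolute constant $c_0$ such that*
$$\|e_j\|_A^2\le c_0\Pi\exp\Big(-\frac{j}{c_0\Pi T_0}\Big)\|e_0\|_A^2.$$
*If $A$ is symmetric, then $\|e_j\|_A^2\le\frac{17}4e^{-j/(68T_0)}\|e_0\|_A^2$.*

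*Proof.* We have $256\eta^2/\varepsilon\le\varepsilon/4$ and $256\eta^2(p+1)/\theta\le\varepsilon/2$, so Theorem 2.4 applies. Also $T\le T_0$ and $\varepsilon/\mu=O(\Pi T_0)$.

If the third summand of $\varepsilon$ is at most the sum of the first two, then $\varepsilon/(\mu T)\le\varepsilon^2/\mu=O(\Pi)$. Otherwise $\varepsilon/(\mu T)\le\varepsilon\theta/(\mu(p+1))=O(\Pi)$. For $\eta=0$, insert $\varepsilon=\sqrt\mu$ in (14). □

We now turn to lower bounds.

**Definition 2.6.** The *relaxation time* of Algorithm 1 is
$$\tau=\sup\sum_{j=0}^\infty\frac{\|e_j\|_A}{\|e_0\|_A},$$
where the supremum is over all $e_0\ne0$ and all delays not exceeding $p$. The numbering of the unknowns is *$q$-graded* if there is an integer function $\varphi$ with $1\le\varphi(i)-\varphi(m)\le q$ on every edge with $m<i$.

Any uniform estimate $\|e_j\|_A\le ce^{-j/N}\|e_0\|_A$ implies $\tau\le c(N+1)$. A numbering is $1$-graded exactly when it is a consistent ordering in Young's sense. A multicolor numbering with $q+1$ colors is $q$-graded.

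**Theorem 2.7.** *Assume that $A$ is symmetric and that $0<\omega_i\le2$ for all $i$.*

(a) *We have $\tau\ge\dfrac1{2\theta}+p\Big(\dfrac1\theta-1\Big)$.*

(b) *If the numbering is $q$-graded, then $\tau\ge\dfrac1{12q\sqrt\mu}$.*

(c) *If all $\omega_i$ equal $\omega$, then $\tau\ge(1/\omega-1/2)/\mu$. If in addition $\|H_0\|_A\le1$ and some lagged edge has $|a_{im}|\ge c\sqrt{a_{ii}a_{mm}}$, then $\tau\ge c/(2\mu)$.*

*Proof.* We may assume that $\tau<\infty$. Let all delays equal $p'\in\{0,p\}$. Then (12) reads $Md_j+Ae_j+C(e_j-e_{j-p'})=0$. Summing over $j\ge0$ gives
$$A\sum_{j\ge0}e_j=(M+p'C)e_0.$$
Hence $\|A^{-1}(M+p'C)\|_A\le\tau$, and so
$$|x^*(M+p'C)x|\le\tau\,x^*Ax\qquad(x\in\mathbb C^n).\tag{23}$$
We also have
$$M+M^T=\hat A+(2\Delta-D)\succeq\hat A.\tag{24}$$
Taking $p'=p$ and a minimizer $x$ in (7) proves (a).

For the remaining parts let $p'=0$, and choose a real $v$ with $Av=\mu Dv$ and $v^TDv=1$.

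If $\theta\le2\mu$, then (b) follows from (a). If $q\mu>1/3$, it follows from $\tau\ge1$. So assume that $\theta>2\mu$ and $q\mu\le1/3$.

For $m<i$ put $t_{im}=f_{im}v_iv_m$. Then $2\sum t_{im}=1-\mu$ and $2\sum|t_{im}|\le1$. Thus the negative $t_{im}$ have total modulus at most $\mu/4$. Furthermore,
$$2\sum_{\text{swept}}t_{im}=1-\mu-v^TCv\ge1-\mu/\theta\ge1/2.$$
Put $\psi=\sqrt\mu/q$ and $x_m=v_me^{\mathrm i\psi\varphi(m)}$. On every edge the angle $\psi_{im}=\psi(\varphi(i)-\varphi(m))$ lies in $[\psi,q\psi]\subset(0,1]$. Therefore
$$x^*Ax=\mu+2\sum t_{im}(1-\cos\psi_{im})\le\tfrac32\mu.$$
Using $\sin\psi\ge5\psi/6$, we also find
$$\operatorname{Im}x^*Mx=\sum_{\text{swept}}t_{im}\sin\psi_{im}\ge\frac{\sin\psi}4-\frac{q\psi\mu}4\ge\frac\psi8.$$
Now (23) gives (b).

For (c), (24) gives $v^TMv\ge1/\omega-1/2$, and we apply (23) with $x=v$. With $y=M^{-1}Ax$,
$$\|x\|_A^2-\|H_0x\|_A^2=y^T\big((2/\omega-1)D+C\big)y.$$
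So $\|H_0\|_A\le1$ forces the matrix on the right to be positive semidefinite. Its principal submatrix on $\{i,m\}$ then gives $2/\omega-1\ge c$. □

**Corollary 2.8.** *Assume that $A$ is symmetric, that the numbering is $q$-graded, and that $p=0$ or $\theta\le1/2$. Then*
$$\frac{T_0}{14q}\le\inf_{(\omega_i)\in(0,2]^n}\tau\le300\,T_0.$$

*Proof.* By Theorem 2.7, $(p+1)/\theta\le2\tau$ and $\mu^{-1/2}\le12q\tau$. By Corollary 2.5, the infimum is at most $\frac{\sqrt{17}}2(136T_0+1)$, and $T_0\ge2$. □

The proof of Theorem 2.7(a) uses only $M+M^T\succeq\hat A$. It therefore applies to any other local solver with this property, including exact solves.

For symmetric $A$, a single parameter $\omega<2/(1+\alpha)$ gives $\tau\ge\alpha/(2\mu)$ by part (c). The next example shows that a single parameter can lose the whole acceleration even when its size is unrestricted.

**Example 2.9.** Let $p=0$, $0<\mu<1/2$ and
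$$A=\begin{pmatrix}1&\mu-1\\\mu-1&1\end{pmatrix}\oplus\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
Let the first edge be swept and the second lagged, so that $\theta=1/2$. With a single parameter, $H_0$ has the eigenvalue $1-3\omega/2$. Convergence requires $\omega<4/3$, and then $\tau\ge1/(4\mu)$. The parameters of Corollary 2.5 give $\tau=O(\mu^{-1/2})$.

## 3. Parallel implementation and application to preconditioning

The parameters (9) and (13) change only the diagonals of the local triangular matrices. The work and communication per sweep are thus the same as in [7]. If $u=\mathbf 1$, then $w_i$ is a sum of off-processor coupling strengths and is computed locally.

Exact spectral information is not needed. The proof of Theorem 2.3 remains valid when $\alpha$ is replaced by any upper bound less than one. For symmetric $A$, Theorem 2.4 holds for every $\varepsilon>0$. If $p=0$ and $\theta\le\sqrt\mu$, every $\varepsilon\in[\theta,\mu/\theta]$ gives $\tau=O(1/\theta)$.

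By Theorem 2.7(a), the term $1/\theta$ can be reduced only by sweeping more edges. Preweighting allows all edges to be swept, at the price of some overlap and a renumbering. The following construction is a local version of White's separator numbering [13]; compare [14]. Distances refer to the graph of edges.

**Proposition 3.1.** *Let $I_1,\dots,I_\ell$ be a partition, and let $E_k$ be the coordinate projection onto $I_k$. Suppose that every index is within distance $\chi$ of at most $\chi$ blocks, where $\chi$ is a positive integer. Then there are a numbering and sets $\Omega_k\supset I_k$, contained in the $(\chi-1)$-neighborhood of $I_k$, such that (6) holds with every edge swept. In particular, $\theta=1$.*

*Proof.* Let $P_t(i)$ be the set of $k$ with $\operatorname{dist}(i,I_k)\le t$. Let $t(i)$ be the least $t$ with $P_t(i)=P_{t+1}(i)$. Since $|P_0(i)|=1$ and $|P_\chi(i)|\le\chi$, we have $t(i)\le\chi-1$.

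Number the indices so that $t(i)$ is nondecreasing, and put $\Omega_k=\{i:k\in P_{t(i)}(i)\}$. On an edge with $m<i$,
$$P_{t(m)}(m)\subset P_{t(m)+1}(i)\subset P_{t(i)+1}(i)=P_{t(i)}(i).$$
This is (6). □

We next use the parameters (9) in a preconditioner. For symmetric $A$ put $\Gamma=2\Delta-D=\sigma D+W$ and $P=M\Gamma^{-1}M^T$. By Lemma 2.1,
$$P^{-1}=\Big(\sum_kE_kM_k^{-T}\Big)\,\Gamma\,\Big(\sum_kM_k^{-1}E_k\Big).$$
Applying $P^{-1}$ thus consists of a preweighted forward sweep, a scaling, and a postweighted backward sweep. The next estimate adapts Axelsson's analysis of SSOR with variable parameters [1] to lagged edges.

**Theorem 3.2.** *Assume that $A$ is a Stieltjes matrix and that*
$$|(L-L^T)u|\le\hat Au.\tag{25}$$
*With the parameters (9), the spectral condition number of $P^{-1}A$ is at most $15(1/\theta+1/\sigma)$.*

*Proof.* By (24), $P-\hat A=(M-\Gamma)\Gamma^{-1}(M-\Gamma)^T\succeq0$. Hence $P\succeq A/2$.

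For the other direction put $\xi_i=x_i/u_i$, and let
$$\pi_i=\frac{(Au)_i}{u_i}\in[0,a_{ii}],\qquad\beta_i=\frac{a_{ii}}2-\frac{(L^Tu)_i}{u_i}.$$
Since $2\beta_iu_i=(\hat Au+(L-L^T)u)_i$, condition (25) gives $0\le\beta_i\le\pi_i+w_i$. With $\Gamma_i=\sigma a_{ii}+w_i$, it follows that
$$\beta_i^2/\Gamma_i\le2\pi_i/\sigma+2w_i.$$
Moreover,
$$(M^Tx)_i=\tfrac12\Gamma_ix_i+\beta_ix_i+g_i,\qquad g_i=\sum_ml_{mi}u_m(\xi_i-\xi_m).$$
By (4) and the Cauchy–Schwarz inequality,
$$g_i^2/\Gamma_i\le\sigma^{-1}\sum_ml_{mi}u_iu_m(\xi_i-\xi_m)^2.$$
Summing over $i$ and using (8) and Lemma 2.2(b), we find
$$x^TPx=\sum_i\frac{(M^Tx)_i^2}{\Gamma_i}\le3\Big(\frac\sigma{4\mu}+\frac9{4\theta}+\frac2\sigma\Big)x^TAx.$$
Since $\sigma^2\le2\mu$, the right side is at most $\frac{15}2(1/\theta+1/\sigma)\,x^TAx$. □

The condition number of $\hat A^{-1}A$ is at least $1/\theta$. So if (25) holds and $\theta=O(\sigma)$, one symmetric sweep gives a condition number of no larger order than exact solves.

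## 4. Results for model problems

**Example 4.1.** Let $A_0$ be the $(2\nu+1)$-point Laplacian on the unit cube in $\mathbb R^\nu$, with diagonal $2\nu$, $N^\nu$ unknowns and $h=1/(N+1)$. Use the lexicographic numbering, which is $1$-graded, and take $u=\mathbf 1$. Then $\mu=1-\cos\pi h$ and $\sigma=\sin\pi h$.

Cut one or more coordinate directions into $s\ge2$ pieces of $m=N/s$ points, and lag the cut edges. If the point $i$ has $n_i$ neighbors on other processors, (9) becomes
$$\frac2{\omega_i}=1+\sin\pi h+\frac{n_i}{2\nu}.$$

It is well known that $1/\theta\asymp s/h$, and we recall the reason. On a grid segment of $m$ points, each end value satisfies
$$x_{\rm end}^2\le\frac2m\sum x_i^2+2m\sum(x_{i+1}-x_i)^2.$$
Summing over the segments and using $\lambda_{\min}(A_0)\ge4\nu h^2$ gives
$$x^TCx\le x^TWx\le\Big(\frac1{mh^2}+4m\Big)x^TA_0x.\tag{26}$$
Hence $1/\theta=O(s/h)$. Conversely, at least $s/4$ of the cuts in a cut direction lie in the middle third. The lowest sine eigenvector $v$ therefore has $v^TCv\ge c\,sh\,v^Tv$ with an absolute $c>0$, while $v^TA_0v\le\nu\pi^2h^2v^Tv$.

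For small $h$ we obtain the following conclusions, with constants depending only on $\nu$.

1. The least relaxation time over all parameters in $(0,2]$ has order $(p+1)s/h$.
2. A single parameter with $\|H_0\|_A\le1$ gives a relaxation time of order at least $h^{-2}$.
3. Let $p=0$, and count time by the relaxation time multiplied by the arithmetic per processor and sweep. The best speedup over optimal sequential SOR then has order $\ell/s$. It is of order $\ell^{1-1/\nu}$ for cubes and is bounded for strips.
4. Condition (25) holds, because an imbalance in a coordinate direction arises only where $\hat A$ lacks a neighbor. Conjugate gradients with the preconditioner $P$ therefore need $O((s/h)^{1/2})$ steps per digit.

**Example 4.2.** Discretize
$$-\phi_{xx}-\phi_{yy}+(c_1\phi)_x+(c_2\phi)_y$$
on the unit square by central differences, with Dirichlet conditions, and multiply by $h^2$. Assume that $c_1,c_2$ are continuously differentiable on the closed square and that
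$$\Lambda=\|\partial_xc_1\|_\infty+\|\partial_yc_2\|_\infty<4\pi^2.$$
The two test problems of [7] have $\Lambda=20$ and $\Lambda=10e+10$, so both qualify.

The entries of $A_s-A_0$ are at most $h^2\|\partial_xc_1\|_\infty/4$ in modulus on horizontal edges, and at most $h^2\|\partial_yc_2\|_\infty/4$ on vertical edges. For the lowest sine eigenvector $v$ it follows that
$$(D-|F|)v\ge(2\pi^2-\Lambda/2-o(1))h^2v.$$
For small $h$, therefore, $A_s$ is an $H$-matrix and we may take $u=v$. The same entry bounds give $A_s\succeq cA_0$ with $c>0$ independent of $h$. Thus $\mu\asymp h^2$, $\eta=O(h)$ and $\Pi=O(1)$.

Use the partition of [7], with $\ell$ equal strips and the last grid line as the extra block. The argument for (26) gives $1/\theta=O(\ell/h)$. By Corollary 2.5, the energy norm of the error is reduced by a factor $\delta\in(0,1)$ in
$$O\Big(\frac{(p+1)\ell}{h}\log\frac2\delta\Big)$$
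sweeps. For fixed $\ell$ and $p$ this is $O(\sqrt n)$ sweeps per digit, in contrast with the nearly linear growth in $n$ reported in [7] for a single parameter.

## 5. Concluding remarks

For symmetric $H$-matrices with positive diagonal, lagged couplings are compatible with the square-root acceleration of SOR. It suffices to reduce the relaxation parameter at their endpoints. The relaxation time is then at most of order $(p+1)/\theta+\mu^{-1/2}$, and under the hypotheses of Corollary 2.8 with bounded $q$ this order cannot be improved. The upper bound persists, up to a factor $O(\Pi^{3/2})$, for nonsymmetric matrices satisfying the assumptions of Section 2.

The results have the following limits.

- The local sweeps must be restrictions of a common sweep as in (6), and all processors perform the same number of sweeps.
- The lower bounds concern the relaxation time rather than the spectral radius. They are proved for symmetric matrices and parameters in $(0,2]$. We do not know whether the term $\mu^{-1/2}$ is necessary for every numbering.
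- The constants in Theorem 2.4 have not been optimized, and no numerical experiments are reported. For symmetric problems without delays, the sharper estimate (10) makes (9) the natural choice.
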